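# Variance-Dependent Best Arm Identification Without Per-Arm Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider best arm identification among $n$ arms with rewards in $[0,1]$, unknown gaps $\Delta_i$ and unknown variances $\sigma_i^2$. Let $h_i=\sigma_i^2/\Delta_i^2+1/\Delta_i$. Lu, Tao and Zhang (2021) reach confidence $1-\delta$ with $O(\sum_i h_i(\ln\delta^{-1}+\ln\ln\Delta_i^{-1}))$ samples, and ask whether the doubly logarithmic terms can be reduced. We replace their sum by a variance-weighted entropy and an overhead charged to at most two arms. The new bound holds both in expectation and with probability $1-\delta$. It implies their bound and, for bounded rewards, the gap-entropy bound proved in 2026, and it can be smaller than both by an unbounded factor. When $\sigma_i^2=O(\Delta_i)$ for all $i$, it is $O(\sum_i h_i\ln\delta^{-1})$, with no iterated logarithm at all. We show that no term of the bound can be dropped. We also show that, beyond the two-arm overhead, not knowing the gaps and variances costs a worst-case factor of exactly $\Theta(1+\ln\ln n/\ln\delta^{-1})$, which our algorithm attains. For unit-variance Gaussian arms this factor is a constant.

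## 1 Introduction

A stochastic bandit instance consists of $n\ge2$ arms. Sampling arm $i$ produces an independent reward from an unknown distribution on $[0,1]$ with mean $\theta_i$ and variance $\sigma_i^2$. For the analysis we number the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_n$. The player does not know this order. The gaps are $\Delta_i=\theta_1-\theta_i$ for $i\ge2$, and $\Delta_1=\Delta_2$. An algorithm is *$\delta$-correct* if, on every instance with a unique best arm, it stops almost surely and returns that arm with probability at least $1-\delta$. We write $T$ for the number of samples it uses.

Throughout, $0<\delta<0.1$ and
$$\rho_i=1+\frac{\sigma_i^2}{\Delta_i},\qquad h_i=\frac{\rho_i}{\Delta_i},\qquad H=\sum_{i=1}^n h_i,\qquad \operatorname{ll}(x)=\ln\ln(ex)\quad(x\ge1).$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Given the gaps and variances, $H\ln\delta^{-1}$ samples are needed in the worst case. The player must also discover how accurately each arm has to be measured. This paper studies the cost of that discovery.

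### 1.1 Related Works

Karnin et al. (2013) and Jamieson et al. (2014) obtained the gap-dependent bound $O(\sum_{i\ge2}\Delta_i^{-2}(\ln\delta^{-1}+\operatorname{ll}(1/\Delta_i)))$. By Farrell (1964), one iterated logarithm is unavoidable even with two arms. Chen and Li (2015) capped the remaining ones at $\ln\ln n$. Chen and Li (2016) conjectured that they can be replaced by the *gap entropy* $\mathrm{Ent}$, the entropy of the distribution of $\sum_{i\ge2}\Delta_i^{-2}$ over dyadic gap scales. Chen et al. (2017) proved this up to a polylogarithmic factor on an additive term. Aronow et al. (2026) and Yao et al. (2026) recently settled the conjecture, with expected sample complexity
$$O\Big(\sum_{i\ge2}\Delta_i^{-2}(\ln\delta^{-1}+\mathrm{Ent})+\Delta_2^{-2}\operatorname{ll}(1/\Delta_2)\Big).\tag{1}$$
The first term is optimal on every unit-variance Gaussian instance, after averaging over labelings. The upper bound of Aronow et al. covers sub-Gaussian rewards, and hence ours, but it does not benefit from small variances.

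The best variance-dependent bound we know of is that of Lu et al. (2021):
$$O\Big(\sum_{i=1}^n h_i\big(\ln\delta^{-1}+\operatorname{ll}(1/\Delta_i)\big)\Big).\tag{2}$$
They also proved a lower bound of order $H\ln\delta^{-1}$, and suggested using the ideas of Chen et al. (2017) to reduce the difference. Balagopalan et al. (2026) transfer (2) to the fixed-budget setting.

Zhou and Tian (2022) study worst-case approximate identification with known heterogeneous variance proxies. Jourdan et al. (2023) treat Gaussian arms with unknown variances as $\delta\to0$. Divergence-based bounds, such as that of Tánczos et al. (2017), are expressed in other parameters, and we do not claim to subsume them.

### 1.2 Our Results

Let $\gamma\in\{0,1,2\}$, and let $N$ be a set of suboptimal arms with positive variances. Give arm $i\in N$ the *class* $\ell_i=\lfloor\log_2(\sigma_i^\gamma/\Delta_i)\rfloor$. Put $H_N=\sum_{i\in N}h_i$, and let $\omega_\ell$ be the fraction of $H_N$ contributed by class $\ell$. Define $\mathrm{Ent}_\gamma(N)=\sum_\ell\omega_\ell\ln(1/\omega_\ell)$, which is $0$ for $N=\emptyset$, and
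$$\Gamma=\min_{\gamma,N}\Big\{H_N\,\mathrm{Ent}_\gamma(N)+\sum_{i\ge2,\ i\notin N}h_i\operatorname{ll}(\rho_i)\Big\},$$
$$\Lambda=\max_i h_i\operatorname{ll}(\rho_i)+h_1\ln\min\{n,\ \rho_1,\ \ln(e/\Delta_1)\}.$$

**Theorem 1.1 (Restatement of Theorem 5.1).** *There is a $\delta$-correct algorithm, given only $n$ and $\delta$, whose expected number of samples is*
$$O\big(H\ln\delta^{-1}+\Gamma+\Lambda\big).\tag{3}$$
*Moreover, with probability at least $1-\delta$ it returns the best arm within (3) samples.*

**Corollary 1.2.** *Up to an absolute constant, (3) is at most each of (1), (2) and $H(\ln\delta^{-1}+\operatorname{ll}(n))+\Lambda$. If $\sigma_i^2=O(\Delta_i)$ for all $i$, then (3) is $O(H\ln\delta^{-1})$.*

**Example 1.** For the Bernoulli arms $\theta_i=1-i/n$ considered by Lu et al., bound (1) is at least $n^2\ln\delta^{-1}$, and (2) is of order $n\ln n\,(\ln\delta^{-1}+\ln\ln n)$. Bound (3) is $O(n\ln n\ln\delta^{-1})$.

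**Example 2.** Let all variances equal $\sigma^2$ and all gaps equal $\Delta\le\sigma^2$, with $n\ge\operatorname{ll}(1/\Delta)$ and $\delta$ constant. Then (3) is $O(n\sigma^2/\Delta^2)$. This saves a factor of order $\sigma^{-2}$ over (1) and $\operatorname{ll}(1/\Delta)$ over (2).

We turn to lower bounds. The *profile* of an instance is its list of gaps and variances. A profile is *small* if all its entries are below $0.1$. A suboptimal arm is *noisy* if $\sigma_i^2\ge\Delta_i$.

For a given profile, let $\mathrm{Opt}$ be the infimum, over $\delta$-correct algorithms, of the worst value of $\mathbb E T$ among all instances and labelings with that profile. The algorithm may therefore be tailored to the profile. Lu et al. (2021, Theorem 1.3 and its appendix version) proved that every small profile satisfies
$$\mathrm{Opt}\ge \tfrac1{80}H\ln\delta^{-1}.\tag{4}$$

**Theorem 1.3.** *For every small profile whose noisy arms have a common variance, $\mathrm{Opt}\gtrsim H\ln\delta^{-1}+\Gamma$.*

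On these profiles our algorithm uses $O(\mathrm{Opt}+\Lambda)$ samples. By analogy with (1), one might expect this on all profiles. That is impossible, and our algorithm has the best possible worst-case ratio.

**Theorem 1.4.** *For $n\ge4$,*
$$\inf_{\mathbb A}\ \sup_I\ \frac{\mathbb E_I T}{\mathrm{Opt}+\Lambda}\ \asymp\ 1+\frac{\operatorname{ll}(n)}{\ln\delta^{-1}},$$
*where $\mathbb A$ ranges over $\delta$-correct algorithms and $I$ over $n$-arm instances with small profiles. The algorithm of Theorem 1.1 attains this order. The lower bound persists if $\Delta_2^{-2}\operatorname{ll}(1/\Delta_2)$ is added to the denominator.*

Finally, both summands of $\Lambda$ are needed.

**Theorem 1.5.** *Fix any $\delta$-correct algorithm.*

*(a) For every $\sigma^2\in(0,0.1)$ and integer $m\ge1$, some two-arm instance with $\sigma_1=0$, $\sigma_2=\sigma$ and $\rho_2\ge2^m$ has $\mathbb E T\gtrsim h_2\operatorname{ll}(\rho_2)$.*

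*(b) For every $n\ge4$, some $n$-arm instance with $H\asymp h_1$, $\rho_1\asymp\ln(e/\Delta_1)\asymp n$ and $\max_i\rho_i\le n+1$ has $\mathbb E T\gtrsim h_1\ln(n/\delta)$.*

In (a), the other terms of (3) total $O(h_2\ln\delta^{-1})$. In (b), they total $O(h_1(\ln\delta^{-1}+\operatorname{ll}(n)))$. So the best arm can be forced to pay exponentially more than the factor $\operatorname{ll}(\rho_i)$ that suffices for every other arm.

### 1.3 Organization and Proof Outline

Section 2 builds a mean estimator whose error probability at accuracy $\epsilon$ carries an extra factor $\min\{1,\sigma^2/\epsilon\}$. Accuracies coarser than $\sigma^2$ then need no union-bound penalty. The estimator uses a preliminary variance estimate from paired samples, as in Dagum et al. (2000) and Lu et al. (2021), followed by the usual median amplification.

Section 3 finds a candidate within a given budget. Each scale receives error probability in proportion to the work done there. This principle comes from Chen et al. (2017), and we implement it with running counters. The candidate is the most sampled arm of an upper confidence bound rule, in the spirit of Jamieson et al. (2014).

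Section 4 verifies the candidate, following the find-then-verify design of Karnin (2016). It also shows that verification rarely accepts when the budget is well below $H$. One step there is an exponential-moment bound on premature eliminations, a device also used in both 2026 papers.

Section 5 doubles the budget. The confidence level is tightened only after an acceptance that an independent repetition fails to confirm. Correctness is then immediate, and the cost of adaptation is governed by the number of such false alarms.

Appendix A proves Corollary 1.2, and Appendix B proves the lower bounds.

## 2 Variance and Mean Estimation

Fix an arm with mean $\theta$ and variance $v$. A *pair statistic* is $(X-X')^2/2$ for two fresh rewards $X,X'$. It lies in $[0,1]$ and has mean $v$. Put $c(r)=2^r+4^rv$, written $c_i(r)$ for arm $i$. We use $\|X\|_s=(\mathbb E|X|^s)^{1/s}$.

### 2.1 Variance Scale Estimation

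Let $q\ge1$ be an integer. For $r=0,1,\dots$, the *pilot* $S_r$ is a sum of $q2^r$ fresh pair statistics. The *onset* is $u=\min\{r:S_r\ge2q\}$. Let $D=|u+\log_2v|$. If $v=0$, then $u=\infty$ and we set $D=0$.

**Lemma 2.1.** *We have $\sum_{r\ge0}\Pr[u>r]\min\{1,2^rv\}\le6$, $\|2^{-u}\|_q\lesssim v$ and $\|D\|_q\lesssim1$.*

**Proof.** Assume $v>0$ and write $y=2^rv$. Chernoff bounds give
$$\Pr[S_r\ge2q]\le(ey/2)^{2q}\le(2y^2)^q,\qquad \Pr[S_r<2q]\le e^{2q}\,\mathbb Ee^{-S_r}\le e^{q(2-y/2)}.$$
In the stated sum, the terms with $y\le1$ total at most $2$. At most three terms have $1<y\le8$, and the others total less than $1$.

Next, $\Pr[u=r]^{1/q}\le\min\{2y^2,e^{2-y/4}\}$. Apply $\|f(u)\|_q\le\sum_rf(r)\Pr[u=r]^{1/q}$ with $f(r)=v/y$ and with $f(r)=|\log_2y|$. ∎

### 2.2 Variance-Dependent Mean Estimation

> **Algorithm 1: Est$(i,r,L)$**
>
> Repeat independently $2L-1$ times: let $S$ be a sum of $2^r$ pair statistics of arm $i$, then average $\lceil8\cdot2^r(1+S)\rceil$ fresh rewards.
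>
> **Output:** the median $\hat\theta$ of the averages.

**Lemma 2.2.** *Let $Q\ge2^r$ be the number of samples used by Est.*

*(a) For $z\ge1$, $\Pr[|\hat\theta-\theta|>z2^{-r}]\le2^{-L}z^{-2}\min\{1,2^rv\}$.*

*(b) For $x>0$, $\Pr[Q\le x]\le\min\{1,x/(4c(r))\}^L$.*

*(c) For $1\le s\le L$, $\|Q\|_s\le44Lc(r)$.*

**Proof.** Let $y=2^rv$, and let $Y$ be one further pair statistic. By exchangeability, with $0/0=0$,
$$v\,\mathbb E\frac1{1+S}\le\mathbb E\frac{Y}{Y+S}\le2^{-r}.$$
Hence $\mathbb E[1/(1+S)]\le\min\{1,1/y\}\le2/(1+y)$.

(a) By Chebyshev's inequality given $S$, one average errs by more than $z2^{-r}$ with probability at most $\mathbb E[y/(8z^2(1+S))]\le\beta:=\min\{1,y\}/(8z^2)$. The median errs only if $L$ averages do. This has probability at most $(4\beta)^L$, which implies the claim.

(b) By Markov's inequality for $1/(1+S)$, one repetition uses at most $x$ samples with probability at most $x/(4c(r))$. The repetitions are independent.

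(c) Let $\Sigma$ be the sum of all the pair statistics. Then $Q\le11\cdot2^r(2L+\Sigma)$ and $\mathbb Ee^\Sigma\le e^{4Ly}$. So $(\Sigma-4Ly)^+$ is dominated by a unit exponential variable, whose $L^s$ norm is at most $s\le L$. ∎

## 3 Find a Candidate Arm

In Sections 3 and 4, the budget is $B=2^t$ with $t\ge1$, and $\eta=8^{-q}\le1/100$.

A *session* uses fresh samples and is interrupted when it requests more than $B$ of them. It keeps indices $U_i$, initially $+\infty$. It also keeps counters $w_{\gamma,\ell}$ for $\gamma\in\{0,1,2\}$ and $\ell\in\mathbb Z$, initially $0$. Each arm passes through stages $r=0,1,\dots$, and the calling procedure chooses which arm to advance.

> **Algorithm 2: stage $r$ of arm $i$**
>
> 1. If the onset $u_i$ has not yet been found in this session, draw the pilot $S_r$. Set $u_i=r$ if $S_r\ge2q$.
> 2. If the onset is still not found, set $p=1$. Otherwise:
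>    - draw and discard $m=2^{2r-u_i}$ rewards of arm $i$;
>    - for each $\gamma$, add $m$ to $w_{\gamma,\ell(\gamma)}$, where $\ell(\gamma)=r-\lfloor\gamma u_i/2\rfloor$;
>    - set $p=\max\{(r-u_i+1)^{-2},\ \max_\gamma w_{\gamma,\ell(\gamma)}/B\}$.
> 3. With $L=\lceil\log_2(1/(\eta p))\rceil$, set $U_i=\mathrm{Est}(i,r,L)+2^{1-r}$.

The discarded rewards ensure that $\sum_\ell w_{\gamma,\ell}\le B$ for each $\gamma$. Thus $p\le1$ and $L\ge3q$.

A completed stage is *good* if its estimate is within $2^{-r}$ of $\theta_i$, and *bad* otherwise. After a good stage,
$$\theta_i+2^{-r}\le U_i\le\theta_i+3\cdot2^{-r}.\tag{5}$$

> **Algorithm 3: Nominate$(B,q)$**
>
> Open a session. Keep advancing an arm with the largest $U_i$ until the session is interrupted.
>
> **Output:** the most sampled arm.

### 3.1 Upper Bound on the Probability of a Bad Stage

**Lemma 3.1.** *In any session, given the history before the first stage of arm $i$, the probability that arm $i$ has a bad stage is at most $11\eta$.*

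**Proof.** Given the history before step 3, stage $r$ is bad with probability at most $\eta p\min\{1,2^r\sigma_i^2\}$. By Lemma 2.1, the stages $r<u_i$ contribute at most $6\eta$ in expectation. For each $\gamma$, the stages $r\ge u_i$ use distinct counters. Their values of $p$ therefore sum to at most $\sum_{s\ge1}s^{-2}+3<5$ on every sample path. ∎

### 3.2 Sample Complexity of a Session

Let $r_i=\lceil\log_2(8/\Delta_i)\rceil$. Then
$$c_i(r)\lesssim2^{r-r_i}h_i\quad(r\le r_i),\qquad c_i(r)\lesssim4^{r-r_i}h_i\quad(r\ge r_i).\tag{6}$$
For $i\ge2$, a good stage $r\ge r_i$ leaves $U_i\le\theta_1-\frac58\Delta_i$. Call stage $r$ of an arm $i\ge2$ *necessary* if stages $r_i,\dots,r-1$ of that arm were all bad. This includes every stage $r\le r_i$. Let $W$ be the number of samples drawn in necessary stages.

**Lemma 3.2.** *In any session with $B\ge H$, we have $\|W\|_q\lesssim qH+\Gamma+\sqrt{HB}$.*

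**Proof.** Fix $(\gamma,N)$ attaining $\Gamma$. Put $e_i=\ln(1/\omega_{\ell_i})$ for $i\in N$ and $e_i=\operatorname{ll}(\rho_i)$ otherwise, so that $\sum_{i\ge2}h_ie_i=\Gamma$. Define $\pi_\ell=\frac13\sum_k\omega_k2^{-|\ell-k|}$, which satisfies $\sum_\ell\pi_\ell\le1$. Regard all pilots as drawn in advance, so that $u_i$ and $D_i$ are always defined.

Consider a stage $(i,r)$ with $i\ge2$ that reaches step 3. Let $Q$ be the number of samples its call to Est would use without interruption. Write
$$c=c_i(r),\qquad Z=Q/(Lc),\qquad G=1+|r-r_i|+D_i.$$
Then $Q\lesssim Zc\,(q+\ln(1/p))$. We bound $\ln(1/p)$ in three cases.

*Case 1: $r<u_i$.* Here $p=1$.

*Case 2: $r\ge u_i$ and $i\notin N$.* We have $r-u_i\le|r-r_i|+D_i+4+\log_2\rho_i$. Hence $\ln(1/p)\lesssim G+e_i$.

*Case 3: $r\ge u_i$ and $i\in N$.* Let $\ell=\ell(\gamma)$, and let $w$ be the value of $w_{\gamma,\ell}$ just after the update. Since $|\ell-\ell_i|\le|r-r_i|+D_i+6$, we have $\ln(1/\pi_\ell)\lesssim G+e_i$. Also $c/m\le1+2^{D_i}$. With $R=m\sqrt{H\pi_\ell/w}$,
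$$\ln\frac1p\le\ln\frac Bw=\ln\frac BH+\ln\frac1{\pi_\ell}+2\ln\frac{Zc}m+2\ln\frac R{Zc}.$$

Put $R=0$ in Cases 1 and 2. Using $\ln x\le x$, in all three cases we obtain
$$Q\lesssim(1+Z)^2\,c\,G\,\big(q+e_i+\ln(B/H)\big)+R.\tag{7}$$
Because $m/\sqrt w\le2(\sqrt w-\sqrt{w-m})$, the terms $R$ telescope for each counter. By Cauchy–Schwarz, their total is at most
$$2\sum_\ell\sqrt{H\pi_\ell\, w_{\gamma,\ell}^{\rm final}}\le2\sqrt{HB}$$
on every sample path.

Let $I$ indicate that stage $(i,r)$ is begun and is necessary, and set $Z=0$ if step 3 is not reached. Given all pilots and the past, each stage is bad with probability at most $8^{-q}$. So $\Pr[I=1\mid\text{pilots}]\le8^{-q(r-r_i)^+}$. Given the pilots and the history before step 3, Lemma 2.2(c) yields $\|Z\|_{2q}\le44$. Together with Lemma 2.1,
$$\|I(1+Z)^2G\|_q\lesssim8^{-(r-r_i)^+}(1+|r-r_i|).$$
Likewise, the cost of steps 1 and 2 satisfies
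$$\|I(q2^{r+1}+4^r2^{-u_i})\|_q\lesssim8^{-(r-r_i)^+}q\,c_i(r).$$
Sum over $r$ and $i$, using (6), (7) and Minkowski's inequality:
$$\|W\|_q\lesssim\sum_{i\ge2}h_i\big(q+e_i+\ln(B/H)\big)+\sqrt{HB}.$$
Finally, $H\ln(B/H)\le2\sqrt{HB}$. ∎

**Corollary 3.3.** *Suppose $B\ge C_1(qH+\Gamma)$ for a sufficiently large absolute constant $C_1$. Then $\Pr[W\ge B/2]\le\eta$ in any session, and Nominate returns arm 1 with probability at least $1-12\eta$.*

**Proof.** We have $\|W\|_q\le B/16$, so Markov's inequality for $W^q$ gives the first claim. If arm 1 has no bad stage, then $U_1>\theta_1$ throughout. Every stage that Nominate runs on another arm is then necessary. If also $W<B/2$, arm 1 receives most of the $B$ samples. Apply Lemma 3.1. ∎

## 4 Verify a Candidate Arm

For $0\le r\le t$, define
$$p_r=\max\big\{32^{-(t-r)},\ t^{-3},\ n^{-1}(1+t-r)^{-3}\big\}.$$
Then $\sum_rp_r\le4$ and $p_r\ge p_{r+1}/32$.

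> **Algorithm 4: Verify$(a,B,q)$**
>
> 1. For $r=0,\dots,t$, compute $\hat\theta_r=\mathrm{Est}(a,r,\lceil\log_2(1/(\eta p_r))\rceil)$. Interrupt this step if it requests more than $B$ samples in total. Let $b$ be the maximum of $\hat\theta_r-2^{-r}$ over the completed calls, or $-\infty$ if there are none.
> 2. Open a session. Take the arms $i\ne a$ one after another, advancing each until $U_i<b$.
>
> **Output:** *accept* if step 2 finishes without interruption.

### 4.1 Correctness and Sufficient Budget

**Lemma 4.1.** *If $a\ne1$, Verify accepts with probability at most $15\eta$.*

**Proof.** We have $\Pr[b>\theta_a]\le4\eta$. If $b\le\theta_a$, acceptance requires a bad stage of arm 1, by (5). Apply Lemma 3.1. ∎

**Lemma 4.2.** *If $a=1$ and $B\ge C_1(qH+\Gamma+\Lambda)$ with $C_1$ sufficiently large, Verify accepts with probability at least $1-3\eta$.*

**Proof.** The assumption gives $r_1\le t$. By (6) and Lemma 2.2(c), the total cost of calls $0,\dots,r_1$ has $L^q$ norm $\lesssim h_1(q+\ln(1/p_{r_1}))$. We also have
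$$2^{t-r_1}\le\rho_1\frac B{h_1},\qquad t\le\log_2\frac2{\Delta_1^2}+\log_2\frac B{h_1}.$$
The three terms defining $p_{r_1}$ therefore give
$$\ln(1/p_{r_1})\lesssim1+\ln(B/h_1)+\min\{\ln\rho_1,\ \operatorname{ll}(1/\Delta_1),\ \ln n+\operatorname{ll}(\rho_1)\}.$$
So the norm is $\lesssim qH+\Lambda+\sqrt{HB}$, and it is at most $B/16$ when $C_1$ is large.

With probability at least $1-2\eta$, call $r_1$ is thus completed and accurate to $2^{-r_1}$. In that case $b\ge\theta_1-\Delta_1/4$, and step 2 runs only necessary stages. By Corollary 3.3, it is interrupted with probability at most $\eta$. ∎

### 4.2 Upper Bounds on Premature Acceptance

We first treat acceptances in which the threshold $b$ is too high.

**Lemma 4.3.** *There are numbers $\xi_t$, depending only on the instance, such that $\sum_t\xi_t\lesssim1$ and $\Pr[\text{accept},\ b>\theta_a]\le\xi_t$ for all $a$ and $q$.*

**Proof.** Write $d=t-r$, $y=2^t\sigma_a^2$ and
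$$f_d(y)=\min\{1,2^{-d}y\}\min\{1,4^d/y\},\qquad f_d(0)=0.$$
Let $A_r(z)$ be the event that call $r$ is completed with $\hat\theta_r>\theta_a+z2^{-r}$.

A call $r\ge1$ begins only if call $r-1$ used at most $B$ samples. By Lemma 2.2(b), this has probability at most $\min\{1,4^d/y\}$. For $r=0$ that bound equals $1$. Lemma 2.2(a) now gives
$$\Pr[A_r(z)]\le p_rz^{-2}f_d(y)\qquad(z\ge1).\tag{8}$$

Suppose $a\ge2$ and condition on step 1. The arms are processed consecutively, so Lemma 3.1 applies to each in turn. The probability that at least half of the arms $1,\dots,a-1$ have a bad stage is at most
$$2^{a-1}(11\eta)^{(a-1)/2}\le(2/3)^{a-1}.$$
Otherwise, on acceptance, some arm $i<a$ has no bad stage and received at most $2B/(a-1)$ samples. Its last stage $s$ satisfies $2^s\le2B/(a-1)$, so (5) gives
$$b>U_i\ge\theta_a+\frac{a-1}{2B}.$$
Hence $A_r(1+(a-1)2^{-d-1})$ occurs for some $r$. Applying (8) to the two alternatives, we obtain
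$$\Pr[\text{accept},\ b>\theta_a]\lesssim\sum_{d=0}^tp_{t-d}\,f_d(y)\min\{1,4^d/a^2\}.$$
For $a=1$ this follows directly from (8).

By the definition of $p_r$, the right side is at most
$$\frac{t+1}{t^3}+\sum_{i=1}^n\sum_{d\ge0}\Big(\frac{8^{-d}}{i^2}+\frac1{n(1+d)^3}\Big)f_d(2^t\sigma_i^2).$$
Take $\xi_t$ to be a constant multiple of this expression. For every $v\ge0$ we have $\sum_tf_d(2^tv)\le d+4$: there are two geometric tails, with at most $d$ terms between them. Thus $\sum_t\xi_t\lesssim1$. ∎

For valid thresholds, let $*$ be an arm maximizing $h_i$, and put
$$k=H/h_*,\qquad B_0=1/(H\Delta_1^2).$$

**Lemma 4.4.** *The probability $\Pr[\text{accept},\ b\le\theta_a]$ is at most*

*(a) $2\eta B/B_0$, if $B\le B_0$;*

*(b) $(100\eta)^{k/2}$, if $k\ge4$ and $B\le H/4$.*

**Proof.** Condition on step 1, with $b\le\theta_a\le\theta_1$.

(a) Pick $i\in\{1,2\}\setminus\{a\}$. Every completed stage has $2^r\le B\le B_0\le1/\Delta_1$. So a good stage leaves $U_i\ge\theta_1$, and acceptance requires a bad stage of arm $i$. This has probability at most $\sum_{r\le t}\eta2^r\sigma_i^2\le2\eta B\sigma_i^2$. Moreover, $\sigma_i^2\le H\Delta_1^2=1/B_0$.

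(b) Call an arm $i\ne a$ *cheap* if it reaches $U_i<b$ within $h_i$ samples. Let $s$ be the least integer $s\ge0$ with $2^{-s}\le\Delta_i$, so that $c_i(s)\ge h_i$. A good stage $r<s$ leaves $U_i>\theta_1$. A cheap arm therefore either has a bad stage, or completes the call to Est in stage $s$ within $h_i$ samples. By Lemmas 3.1 and 2.2(b), each arm is cheap with probability at most $\beta=12\eta$, given the history of the earlier arms.

Let $X$ be the sum of $h_i/h_*$ over the cheap arms. Convexity gives $\beta(\beta^{-x}-1)\le x$ for $x\in[0,1]$. Hence
$$\mathbb E\beta^{-X}\le\prod_i(1+h_i/h_*)\le e^k.$$
On acceptance, the arms $i\neq a$ that are not cheap have total weight $\sum h_i\le B\le H/4$. Also $h_a\le H/4$. Thus $X\ge k/2$, which has probability at most $(e^2\beta)^{k/2}\le(100\eta)^{k/2}$. ∎

## 5 The Main Algorithm

> **Algorithm 5: Identify$(n,\delta)$**
>
> Set $j=1$. For $t=1,2,\dots$:
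>
> 1. Set $B=2^t$ and $q=\lceil\log_8(100j^2/\delta)\rceil$.
> 2. Let $a=\text{Nominate}(B,q)$.
> 3. Run Verify$(a,B,q)$. If it does not accept, go to the next round.
> 4. Run Verify$(a,B,q)$ again with fresh samples. If it accepts, **output** $a$. Otherwise increase $j$ by one.

**Theorem 5.1.** *Identify$(n,\delta)$ is $\delta$-correct and satisfies $\mathbb ET\lesssim H\ln\delta^{-1}+\Gamma+\Lambda$. With probability at least $1-\delta$, it outputs arm 1 and $T\lesssim H\ln\delta^{-1}+\Gamma+\Lambda$.*

An acceptance in step 3 is called an *alarm*. Each value of $j$ sees at most one alarm, and $\eta\le\delta/(100j^2)$.

### 5.1 Correctness

**Lemma 5.2.** *The probability of outputting a suboptimal arm is at most $\delta/4$.*

**Proof.** Step 4 runs at most once for each $j$. By Lemma 4.1, the total error probability is at most $\sum_j15\delta/(100j^2)<\delta/4$. ∎

### 5.2 Sample Complexity

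Let $J$ be the value of $j$ after all rounds with $B<H$, or at termination if that comes first.

**Lemma 5.3.** $H\ln\mathbb EJ\lesssim H+h_*\operatorname{ll}(\rho_*)$.

**Proof.** The number of alarms in rounds with $B<H$ is at least $J-1$. By Lemma 4.3, the expected number of alarms with $b>\theta_a$ is $O(1)$. By Lemma 4.4(a), the same holds for the other alarms with $B\le B_0$.

It remains to count alarms with $b\le\theta_a$ and $B_0<B<H$. The number of rounds in this range is at most
$$M=2+2\log_2(H\Delta_1).$$
If $k<4$, we bound the count by $M$. If $k\ge4$, we split it into three parts.

- At most two of these rounds have $B>H/4$.
- At most $M^{1/k}$ alarms occur while $j\le M^{1/k}$.
- In each remaining round, Lemma 4.4(b) bounds the conditional probability of such an alarm by $j^{-k}\le1/M$.

In both cases $\mathbb EJ\lesssim M^{4/k}$, so $H\ln\mathbb EJ\lesssim H+h_*\ln M$. Since $H\Delta_1\le kh_*\Delta_*=k\rho_*$, we have $\ln M\lesssim1+\ln k+\operatorname{ll}(\rho_*)$. Finally, $h_*\ln k\le H$. ∎

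**Proof of Theorem 5.1.** Condition on the rounds with $B<H$. Every later round has $j\le J+\log_2(B/H)$, and hence
$$qH\lesssim H\ln(J/\delta)+\sqrt{HB}.$$
For a sufficiently large absolute constant $C_2$, every round with
$$B\ge B^*:=C_2\big(H\ln(J/\delta)+\Gamma+\Lambda\big)$$
therefore satisfies the budget conditions of Corollary 3.3 and Lemma 4.2. Such a round outputs arm 1 with conditional probability at least $1-18\eta\ge1-\delta/5$.

A round uses at most $5B$ samples. So the algorithm stops almost surely, and its conditional expected cost is $O(B^*)$. Jensen's inequality and Lemma 5.3 give the bound on $\mathbb ET$. Lemma 5.2 gives $\delta$-correctness.

For the last claim, exclude three events:

- a wrong output, which has probability at most $\delta/4$;
- $J>2\,\mathbb EJ/\delta$, which has probability at most $\delta/2$;
- continuing beyond the first round with $B\ge B^*$, which has probability at most $\delta/5$.

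Outside these events, the output is arm 1 and $T\lesssim B^*\lesssim H\ln\delta^{-1}+\Gamma+\Lambda$, by Lemma 5.3. ∎

## 6 Conclusion and Future Works

The per-arm iterated logarithms in variance-dependent best arm identification can be replaced by an entropy and an overhead on two arms. Both are absorbed when the variances are at most of the order of the gaps. The resulting algorithm pays the smallest possible worst-case price for not knowing the profile.

Two questions remain open. First, we have not determined $\mathrm{Opt}$ for every profile. The proof of Theorem 1.4 suggests that it depends on how much an arm's variance reveals about its gap. Second, our constants are not optimized, and an algorithm that reuses samples between rounds would be preferable in practice.

## Appendix A: Proof of Corollary 1.2 and Calculation for the Examples

Gibbs' inequality gives
$$H_N\mathrm{Ent}_\gamma(N)=\min\Big\{\sum_{i\in N}h_i\ln(1/\pi_{\ell_i}):\ \pi\ge0,\ \sum_\ell\pi_\ell\le1\Big\}.\tag{9}$$

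*Comparison with (2).* Take $N=\emptyset$ and use $\rho_i\le2/\Delta_i$. If all $\rho_i=O(1)$, the same choice gives $\Gamma+\Lambda=O(H)$.

*Comparison with (1).* Take $\gamma=0$, and let $N$ contain all suboptimal arms of positive variance. The other suboptimal arms have $\operatorname{ll}(\rho_i)=0$. In (9), use the distribution that defines $\mathrm{Ent}$, together with $h_i\le2\Delta_i^{-2}$. Also,
$$\Lambda\lesssim\Delta_2^{-2}\big(1+\operatorname{ll}(1/\Delta_2)\big).\tag{10}$$

*The bound $\Gamma\lesssim H(1+\operatorname{ll}(n))$.* Take $\gamma=1$, and let $N$ be the noisy arms. The other suboptimal arms have $\rho_i<2$. For $i\in N$ we have $h_i\asymp4^{\ell_i}$. Put $d_i=\max_{i'\in N}\ell_{i'}-\ell_i$, and use $\pi_{\ell_i}=\frac12(1+d_i)^{-2}$ in (9). The arms with $d_i\le\log_2n$ contribute $O(H(1+\operatorname{ll}(n)))$ together. Each other arm contributes $O(H2^{-d_i})=O(H/n)$. ∎

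In Example 1, $\sigma_i^2\le2\Delta_i$ and $h_i\asymp n/i$, so $H\asymp n\ln n$. The arms $i\le\sqrt n$ already contribute order $n\ln n\ln\ln n$ to (2). In Example 2 there is a single class, so $\Gamma=0$. There we also have $\Lambda\lesssim h_1(1+\operatorname{ll}(1/\Delta))\lesssim H$.

## Appendix B: The Lower Bounds

We use Lemma 1 of Kaufmann et al. (2016). Consider two instances with mutually absolutely continuous arm laws $\nu_i,\nu_i'$. Let $E$ be an event determined at an almost surely finite stopping time, and let $T_i$ count the samples of arm $i$ up to that time. Then
$$\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i,\nu'_i)\ge\mathrm{kl}\big(\Pr\nolimits_\nu[E],\Pr\nolimits_{\nu'}[E]\big).\tag{11}$$
The binary divergence satisfies $\mathrm{kl}(p,p')\ge2(p-p')^2$ and $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$.

### B.1 An Entropy Bound for Arbitrary Variances

The next proof adapts the argument of Aronow et al. (2026) and Yao et al. (2026), which builds on Chen et al. (2017). The sample-count windows and the change of two arms are theirs. We apply them to standardized rewards, randomizing which variance goes with which ratio $\Delta_i/\sigma_i$.

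**Lemma B.1.** *Take a small profile with noisy set $N$, and put $z_i=\Delta_i/\sigma_i$ for $i\in N$. For every $\delta$-correct algorithm, there is an instance on which*
$$\mathbb ET\gtrsim H_N\big(\ln\delta^{-1}+\mathrm{Ent}_1(N)\big).$$
*Its profile is obtained by permuting the ratios $z_i$ within $N$, keeping all variances and the other suboptimal gaps fixed.*

**Proof.** Assume $N\neq\emptyset$. For $i\in N$ we have $z_i\le\sigma_i<1/3$ and $z_i^{-2}\le h_i\le2z_i^{-2}$.

For $|z|\le1/3$, let $F_z$ put mass $\frac29(1+z^2)\mp\frac z3$ on $\pm\frac32$, and the remaining mass on $0$. It has mean $-z$ and variance $1$. All three masses are at least $1/9$, and their derivatives are at most $13/27$, $13/27$ and $8/27$ in absolute value. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(F_z,F_{z'})\le6(z-z')^2.$$

Arm 1 pays $\frac12\pm\sigma_1$, and each suboptimal arm $i\notin N$ pays $\frac12-\Delta_i\pm\sigma_i$, with fair signs. Create *sources* $i\in N$, where source $i$ emits $X\sim F_{z_i}$. Attach them to the arms of $N$ by a uniformly random bijection. Arm $a\in N$ pays $\frac12+\sigma_aX\in[0,1]$, with $X$ drawn from its source.

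Let $T_i$ count the draws from source $i$, and write $\Pr_{\mathbf z}$ for the law of the whole experiment. Permuting the coordinates of $\mathbf z$ permutes the counts $T_i$ in distribution. Inequality (11) applies to the sources, with the bijection regarded as internal randomness. It suffices to bound $\mathbb E_{\mathbf z}T$, which is an average over instances of the required form.

*Step 1: one source.* Replacing $z_i$ by $-z_i$ makes the arm attached to source $i$ the best. So (11) gives
$$\mathbb E_{\mathbf z}T_i\gtrsim z_i^{-2}\ln\delta^{-1}.\tag{12}$$
Now stop the run before $T_i$ exceeds $z_i^{-2}/200$. The divergence for the same replacement is then at most $0.12$. So the probability of having output arm 1 by that time is at most $\delta+1/4$. Adding the error probability,
$$\Pr\nolimits_{\mathbf z}[T_i\le z_i^{-2}/200]\le1/2.\tag{13}$$

*Step 2: few classes are cheap.* Let $x\ge1$. Suppose sources $i_1,\dots,i_m$ lie in distinct classes, with $z_{i_1}>\dots>z_{i_m}$ and $\mathbb E_{\mathbf z}T_{i_s}\le xz_{i_s}^{-2}$ for all $s$. We show that $m\le e^{54x}$.

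Define the windows $V_s=(z_{i_s}^{-2}/200,\ 4xz_{i_s}^{-2}]$. By (13) and Markov's inequality, $\Pr_{\mathbf z}[T_{i_s}\in V_s]\ge1/4$. Since the classes are distinct, any number lies in at most $2+\frac12\log_2(800x)\le7x$ windows.

Let $\mathbf z'$ be $\mathbf z$ with coordinate $i_1$ replaced by $z_{i_m}$. For $s\ge2$, let $\mathbf z^s$ be $\mathbf z'$ with coordinates $i_1$ and $i_s$ exchanged. Then $\mathbf z^s$ differs from $\mathbf z$ only in coordinates $i_1$ and $i_s$, which stay positive and do not increase. So the left side of (11) is at most $12x$, and
$$\Pr\nolimits_{\mathbf z'}[T_{i_1}\in V_s]=\Pr\nolimits_{\mathbf z^s}[T_{i_s}\in V_s]\ge e^{-4(12x+\ln2)}\ge e^{-51x}.$$
Summing over $s$ gives $m-1\le7xe^{51x}$, which proves the claim.

*Step 3: entropy.* For each nonempty class $\ell$, put
$$x_\ell=\max\Big\{1,\ \min_{i:\ell_i=\ell}z_i^2\,\mathbb E_{\mathbf z}T_i\Big\}.$$
By Step 2, the $m$-th smallest $x_\ell$ is at least $(\ln m)/54$. Give that class the weight $1/(2m^2)$ in (9). Then
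$$H_N\mathrm{Ent}_1(N)\le H_N\Big(1+108\sum_\ell\omega_\ell x_\ell\Big)\le109H_N+216\,\mathbb E_{\mathbf z}T.$$
Combine this with (12), summed over $N$. ∎

### B.2 Proof of Theorem 1.3

If the noisy arms have a common variance, the permutation in Lemma B.1 leaves the profile unchanged. Also $\Gamma\le H_N\mathrm{Ent}_1(N)+H\operatorname{ll}(2)$. The theorem follows from Lemma B.1 and (4). ∎

### B.3 Proof of Theorem 1.4

The upper bound follows from Corollary 1.2 and (4).

For the lower bound, let $K=\lfloor\log_4n\rfloor$ and $\zeta=2^{-4K}$. Give the arms the distinct variances $0.05+0.04i/n$, for $1\le i\le n$. For each $0\le s<K$, give $4^s$ suboptimal arms the ratio $z=2^s\zeta$. The remaining suboptimal arms number between $4^K/2$ and $4^{K+1}$. Give them the ratio $2^K\zeta$.

Under every permutation of the ratios, the profile is small and all suboptimal arms are noisy. Each of the $K+1$ classes has weight $\asymp\zeta^{-2}$. Therefore
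$$H\asymp H_N\asymp K\zeta^{-2},\qquad \mathrm{Ent}_1(N)\ge\ln K-O(1).$$
By (10), also $\Lambda+\Delta_2^{-2}\operatorname{ll}(1/\Delta_2)\lesssim H$. By Lemma B.1, every algorithm has $\mathbb ET\gtrsim H(\ln\delta^{-1}+\operatorname{ll}(n))$ on an instance with one of these profiles.

It remains to show that each such profile has $\mathrm{Opt}\lesssim H\ln\delta^{-1}$. A tailored algorithm makes independent attempts $j=1,2,\dots$, with $\eta=\delta2^{-j-2}$. An attempt is abandoned after $CH\ln\eta^{-1}$ samples, where $C$ is a large constant. The numbers $H$ and $\Delta_1$ below are those of the target profile.

1. Estimate each variance from $O(n^2\ln n)$ pair statistics, so that all errors are at most $0.01/n$ with probability at least $0.9$. Match each arm to the nearest variance in the profile, and let $g_i$ be the corresponding gap. Abandon the attempt unless exactly one arm $a$ is matched to the best arm.
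2. Estimate $\theta_a$ to within $\Delta_1/4$, with error probability $\eta$, by Hoeffding's inequality. Let $b$ be the estimate minus $\Delta_1/4$.
3. For each $i\ne a$, draw rewards $X_s$ until $\sum_s(b-X_s-g_i/4)\ge\ln(\eta^{-1})/(2g_i)$. Then output $a$.

On any instance, $\exp(2g_i\sum_s(\theta_i-X_s-g_i/4))$ is a supermartingale, by Hoeffding's lemma. A wrong output requires either $b>\theta_a$, or that the test of the best arm ends although $b\le\theta_1$. By Ville's inequality, an attempt therefore errs with probability at most $2\eta$. The total error is at most $\delta/2$.

On the target profile, steps 1 and 2 cost $O(n^3\ln n+\Delta_1^{-2}\ln\eta^{-1})=O(H\ln\eta^{-1})$. If they succeed, the walk of arm $i$ has drift at least $\Delta_i/4$. By Wald's identity, its expected length is $O(\Delta_i^{-2}\ln\eta^{-1})=O(h_i\ln\eta^{-1})$. For large $C$, each attempt thus produces an output with probability at least $1/2$. The expected total cost is $O(H\ln\delta^{-1})$.

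To ensure termination on other profiles, alternate samples with Identify$(n,\delta/2)$ and return the first answer. This standard step keeps the error below $\delta$ and changes the cost by a constant factor. ∎

### B.4 Proof of Theorem 1.5

(a) Let arm 1 be the constant $\frac12$. Let arm 2 pay $\frac12+\sigma X$ with $X\sim F_{z_s}$, where $z_s=\sigma2^{-s}$ and $m\le s\le2m$. Then $\rho_2=1+2^s$ and $h_2\asymp z_s^{-2}$.

Put $x=\max\{1,\max_sz_s^2\,\mathbb E_{z_s}T_2\}$. As in Lemma B.1, under $z_s$ the count $T_2$ lies in $(z_s^{-2}/200,\ 4xz_s^{-2}]$ with probability at least $1/4$. By (11), the same event has probability at least $e^{-51x}$ under $z_{2m}$. Any number lies in at most $7x$ of these windows, so $m+1\le7xe^{51x}$. Hence $x\gtrsim\ln(m+1)$. Together with (12), some $s$ satisfies
$$\mathbb E_{z_s}T\gtrsim z_s^{-2}\ln(m+1)\gtrsim h_2\operatorname{ll}(\rho_2).$$

(b) In this construction, $i$ and $j$ are labels rather than ranks. For $i<n$, put $s_i^2=2^{-i-3}$ and $d_i=s_i^2/n$. In the base instance, arm $i<n$ takes the values $\frac12\pm s_i$ with mean $\frac12-d_i$, and arm $n$ is the constant $\frac12$. Obtain $I_j$ by changing the mean of arm $j$ to $\frac12+d_j$, keeping its support.

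In $I_j$, arm $j$ is the best and the smallest gap is $d_j$. The best arm has $\rho=1+n-d_j$ and $h\asymp n/d_j$, and every arm has $\rho\le n+1$. Arm $n$ has $h=1/d_j$. Every other arm $i$ has
$$h\le\frac1{d_j}+\frac{nd_i}{(d_i+d_j)^2}\le\frac{1+n2^{-|i-j|}}{d_j}.$$
So $H\asymp n/d_j$. For $j\ge n/2$, also $\ln(e/d_j)\asymp n$.

At least $n/3$ labels satisfy $n/2\le j<n$. On the base instance, one of them is therefore output with probability at most $3\delta/n$. Fix this $j$, and let $\epsilon=d_j/s_j\le1/16$. The divergence per sample of arm $j$ from $I_j$ to the base instance is
$$\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2=\frac{3d_j}n.$$
Applying (11) to the event that $j$ is output gives
$$\frac{3d_j}n\,\mathbb E_{I_j}T\ge0.9\ln\frac n{3\delta}-\ln2\gtrsim\ln\frac n\delta.\qquad∎$$
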